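# Private Memory Versus Broadcasts in Distributed Event-Triggered Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many broadcasts can be saved in distributed online convex optimization with two-point bandit feedback and time-varying constraints. The answer depends on how much an agent remembers of the observations that it has not broadcast. We let messages have any size and be stored for free, and we limit all other memory carried between iterations to $S$ states. Suppose that the dimension and the number $n\ge2$ of agents are fixed, the adversary is oblivious, and the agents share a random seed. For $1\le S\le T^{1/4}$, we prove that $\tilde\Theta(T/S^2)$ broadcasts per agent are necessary and sufficient for $\tilde{\mathcal O}(\sqrt T)$ expected static network regret over $T$ iterations. The lower bound covers every triggering rule and holds for linear losses on a ball. The matching protocol handles bounded Lipschitz convex losses and constraints with a common feasible point. Its expected cumulative constraint violation is $\tilde{\mathcal O}(S^2)$, but it is not computationally efficient. The lower bound for $S=1$ also applies to the event-triggered algorithm of Zhang et al., which therefore needs $\Omega(T)$ broadcasts in the worst case to guarantee $\mathcal O(\sqrt T)$ regret.

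## I. INTRODUCTION

In bandit convex optimization, a decision maker sees each loss function only through a few of its values. Two values per iteration suffice for $\mathcal O(\sqrt T)$ regret [2]. The authors of [3] extend this guarantee to networks of agents with private losses and private time-varying constraints, where all agents communicate at every iteration.

Event-triggered algorithms [1], [4], [5] let an agent stay silent while its decision is close to the one it last broadcast. The authors of [1] treat two-point feedback with time-varying constraints. With summable triggering thresholds, they obtain $\mathcal O(\sqrt T)$ static network regret and $\mathcal O(T^{3/4})$ cumulative constraint violation. Their bounds are expressed through the thresholds, and the number of broadcasts is examined only by simulation.

Communication budgets have been studied in other models. The authors of [6] prove an $\Omega(T/\sqrt M)$ regret bound for $M$ communication rounds, using a construction that takes the communication times as given. With full information and randomization, $M$ changes of decision allow $\tilde{\mathcal O}(\sqrt T+T/M)$ regret in fixed dimension [7], [8]. Lower bounds for compressed messages appear in [9]. These works do not restrict what is remembered between messages.

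Finite memory has mostly been studied without a broadcast budget. The closest results concern the coin problem [11], [12]. The authors of [12] show that detecting a bias $N^{-c}$ from $N$ flips needs polynomially many states if $c>1/3$, and only logarithmically many if $c<1/3$. Recent work treats streaming mean estimation [13] and memory versus batches in Lipschitz bandits [14].

This paper starts from a feature of the algorithm in [1]: a gradient step that does not trigger a broadcast is discarded. We ask what this costs, and how much must be remembered to avoid the cost. There are three contributions.

- **Lower bound (Theorem 1).** Fix the dimension and the number of agents. With $S$ private states and $M$ broadcasts per agent, some linear losses on the unit ball force regret $\tilde\Omega\big(\sqrt T\,(T/(MS^2))^{1/6}\big)$. For $S=1$ they force regret $\Omega(T/\sqrt M)$. Triggers and messages are arbitrary, and silence may carry information. The second bound applies to the algorithm in [1] under every choice of parameters (Corollary 1).

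- **Upper bound (Theorem 2).** Against an oblivious adversary, a protocol with a common seed attains expected static regret $\tilde{\mathcal O}\big(\sqrt T+T/M+T/(S\sqrt M)\big)$ and expected violation $\tilde{\mathcal O}(T/M)$. It covers the functions and time-varying directed graphs of [1] when the constraints have a common feasible point. Its constants are exponential in the dimension, and it is not computationally efficient.

- **The trade-off at optimal regret (Corollary 2).** For $S\le T^{1/4}$, the two bounds show that the number of broadcasts needed for $\tilde{\mathcal O}(\sqrt T)$ regret is $T/S^2$, up to logarithmic factors. To our knowledge, no trade-off between private memory and broadcasts was previously known for this problem.

**TABLE I.** Static regret, violation and communication in fixed dimension.

| Reference | Feedback | Regret | Violation | Broadcasts per agent |
|---|---|---|---|---|
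| [3] | Two-point | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{3/4})$ | $T$ |
| [1] | Two-point | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{3/4})$ | $\Omega(T)$, by Corollary 1 |
| [6] | Gradient | $\mathcal O(T^{3/4})$ | No constraint functions | $\mathcal O(\sqrt T)$ |
| This paper, $S\le T^{1/4}$ | Two-point | $\tilde{\mathcal O}(\sqrt T)$ | $\tilde{\mathcal O}(S^2)$ | $\tilde\Theta(T/S^2)$ |

Section II defines the model. Section III gives the protocol and the main results, Section IV illustrates them, and Section V concludes. The theorems are proved in the Appendix.

**Notations:** $[n]=\{1,\dots,n\}$, $\mathbb B^p$ is the closed Euclidean unit ball, $\mathcal P_{\mathbb K}$ is the projection onto $\mathbb K$, and $[\cdot]_+$ is the componentwise positive part. KL denotes relative entropy. A tilde over $\mathcal O$, $\Omega$ or $\Theta$ hides powers of $\ln T$.

## II. PROBLEM FORMULATION AND MOTIVATION

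There are $n\ge2$ agents and a known horizon $T\ge2$. At iteration $t$, agent $i$ has a loss $f_{i,t}:\mathbb X\to\mathbb R$ and a constraint function $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$, and it plays $x_{i,t}\in\mathbb X\subset\mathbb R^p$. Let $f_t=\frac1n\sum_if_{i,t}$, and let $g_t$ be the concatenation of the $g_{i,t}$. We use the metrics of [1] with a static comparator $y$:
$$
\text{Net-Reg}(y)=\frac1n\sum_{i,t}\big(f_t(x_{i,t})-f_t(y)\big),\qquad
\text{Net-CCV}=\frac1n\sum_{i,t}\big\|[g_t(x_{i,t})]_+\big\|.
$$
A static comparator has zero path-length, so our lower bounds also limit the dynamic regret guarantees of [1].

**Assumption 1.** (i) $\mathbb X$ is closed and convex, and $r\mathbb B^p\subseteq\mathbb X\subseteq R\mathbb B^p$ for some $r,R>0$.

(ii) The functions $f_{i,t}$ and $g_{i,t}$ are convex and $F_2$-Lipschitz. They satisfy $|f_{i,t}(x)-f_{i,t}(x')|\le F_1$ and $\|g_{i,t}(x)\|\le F_1$ on $\mathbb X$.

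(iii) The functions are fixed before the run. Some $y\in\mathbb X$ is *feasible*, meaning that $g_t(y)\le0$ for all $t$.

**Assumption 2.** The directed communication graphs $\mathcal G_t$ are fixed before the run. For a known integer $B$, the union of any $B$ consecutive graphs is strongly connected.

**Definition 1.** In an *$S$-state protocol*, each agent has access to the time $t$, a common random seed, a log of all messages that it has sent or received, and a private state with $S$ possible values. At iteration $t$:

1. It uses these to choose $x_{i,t}$ and a second point of $\mathbb X$.
2. It observes $f_{i,t}$ and $[g_{i,t}]_+$ at both points.
3. Using this observation as well, it chooses its next state. It then either stays silent or broadcasts an arbitrary message, which its out-neighbors in $\mathcal G_t$ receive before iteration $t+1$.

The protocol has *budget* $M\in[T]$ if the expected total number of broadcasts is at most $nM$ on every instance.

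Private coins can be included in the seed, and computation within an iteration is unrestricted. Thus $S$ measures only the retained information that has not been broadcast.

The definition is motivated by Algorithm 1 of [1]. When $g_{i,t}\equiv0$, its dual variables vanish and its update is
$$
x_{i,t+1}=\mathcal P_{(1-\xi_{t+1})\mathbb X}\Big(\sum_j[W_t]_{ij}\hat x_{j,t}-\alpha_{t+1}\hat\partial f_{i,t}(x_{i,t})\Big).\tag{1}
$$
Here $W_t$ is a mixing matrix, $\hat x_{j,t}$ is the last broadcast of agent $j$, and $\hat\partial f_{i,t}$ is a two-point gradient estimate along a random unit vector $u_{i,t}$. The agent broadcasts $x_{i,t+1}$ if $\|x_{i,t+1}-\hat x_{i,t}\|\ge\tau_{t+1}$. Since (1) starts from the broadcast values, steps taken during silence do not accumulate.

## III. THE TRADE-OFF BETWEEN PRIVATE MEMORY AND BROADCASTS

### A. Algorithm Description

The protocol compares two points during each block of iterations. Each agent accumulates its loss differences modulo $S$. The network sum is then recovered from these counters with a second moment that adapts to the size of the sum.

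Rescale the functions so that $F_1=1$. Put $v_{i,t}=\|[g_{i,t}]_+\|$ and $v_t=\frac1n\sum_iv_{i,t}$. These functions are convex with values in $[0,1]$. Choose a finite grid $\mathbb Y\subset\mathbb X$ with $\ln|\mathbb Y|=\mathcal O(\ln T)$, such that rounding a point to $\mathbb Y$ changes each $f_{i,t}$ and $v_{i,t}$ by at most $1/T$. Set
$$
D=(n-1)B,\quad L=\Big\lceil\frac{2DT}M\Big\rceil,\quad K=\Big\lfloor\frac TL\Big\rfloor,\quad
N=\min\Big\{L,\ \max\Big\{1,\Big\lfloor\frac{S^2}{64n\ln T}\Big\rfloor\Big\}\Big\}.\tag{2}
$$
Let $J=\lceil\log_2(8T)\rceil$ and $P_j=8\cdot2^{-j}$. Write $\operatorname{rem}_j(a)$ for the representative of $a$ modulo $P_j$ in $[-P_j/2,P_j/2)$, and let $\operatorname{clip}=\mathcal P_{[-1/8,1/8]}$.

There are $K$ blocks of length $L$. In the remaining iterations, all agents play a fixed point. To *flood* an item, the agents broadcast it and then keep broadcasting their logs, for $D$ consecutive iterations in all. Every $B$ iterations inform a new agent, so a flood that starts at $t$ reaches everyone before iteration $t+D$.

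Each block uses an *action* $A=(x,y,e)\in\mathbb Y^2\times\{0,1\}$ and a weight $\eta\in(0,1]$. Write $d_{i,t}=f_{i,t}(x)-f_{i,t}(y)$ and $d_t=\frac1n\sum_id_{i,t}$.

**Protocol 1 (one block).** All random draws are independent and come from the seed.

1. *Initialization.* Draw uniformly an iteration $\sigma$ of the block, a set $\mathcal T$ of $N$ iterations of the block, a level $j\in\{0,\dots,J\}$, and numbers $\omega_{i,t}\in[0,1)$.
2. *Queries.* Every agent queries $x$ and $y$ at every iteration. At iteration $\sigma$, agent $i$ floods $d_{i,\sigma}$, $v_{i,\sigma}(x)$ and $v_{i,\sigma}(y)$.
3. *Decisions.* If $e=0$, all agents play $y$. If $e=1$, they use a common coin to play $x$ with probability $\frac12(1-\eta d_\sigma\mathbf 1\{t\ge\sigma+D\})$, and $y$ otherwise.
4. *Counters.* The state $c_i\in\mathbb Z_S$ starts at zero. At each $t\in\mathcal T$, agent $i$ adds $\lfloor Sd_{i,t}/(nNP_j)+\omega_{i,t}\rfloor$ to it. At the last iteration of the block, the agent floods $c_i$ and resets it.
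5. *Feedback.* Let $\zeta'$ be $1/S$ times a sum of $nN$ uniform draws from $\{\pm\frac12\}$. After the floods, compute
$$
Y=\frac{P_j}S\Big(\sum_ic_i-\sum_{i,\,t\in\mathcal T}\big(\omega_{i,t}-\tfrac12\big)\Big),
$$
$$
W_j=\operatorname{rem}_j(Y+P_j\zeta')-P_j\operatorname{clip}(\zeta')-\mathbf 1\{j<J\}\operatorname{rem}_{j+1}(Y).\tag{3}
$$
Let $W$ be $(J+1)W_j$ if $N>1$ and $d_\sigma$ if $N=1$, rounded toward zero to a multiple of $1/T$. Draw bits $\beta_x,\beta_y$ with means $v_\sigma(x),v_\sigma(y)$. The feedback is $O=(W,\beta_x,\beta_y)$.

Since $L\ge D$, the feedback of block $b$ is known to all agents before block $b+2$. Two independent learners therefore choose the actions, one for odd blocks and one for even blocks.

Each learner runs in phases $k=0,\dots,k_*$, where $k_*=\lceil\log_2T\rceil$. Phase $k$ uses the weight
$$\eta_k=2^{-k}\min\{1,\sqrt{N/K}\}.$$
A phase starts from the uniform distribution $q$ on $\mathbb Y$. In each block, the action and the update of $q$ are drawn from the minimax strategy of Lemma 6. Let $\beta[A]=\beta_y$ if $e=0$ and $\beta[A]=(\beta_x+\beta_y)/2$ if $e=1$. A phase $k<k_*$ ends once its sum of $\beta[A]$ reaches $4Q$, where $Q=\mathcal O(\ln^4T)$ is specified in Appendix C. The last phase continues to the end.

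Everything except $c_i$ can be recomputed from the log and the seed. Each agent broadcasts at most $2DK\le M$ times. Hence this is an $S$-state protocol with budget $M$.

### B. Performance Analysis

We begin with the lower bound.

**Theorem 1.** Let $\mathbb X=\mathbb B^p$ and $n\ge2$, and fix any graph sequence. For every $S$-state protocol with budget $M$, there are $1$-Lipschitz linear losses, with $g_{i,t}\equiv0$, and a point $y\in\mathbb X$ such that
$$
\mathbf E[\text{Net-Reg}(y)]\ge c\min\left\{\frac T{\sqrt p},\ \frac{\sqrt{pT/n}}{\ln(2ST)}\Big(\frac T{MS^2}\Big)^{1/6}\right\}.\tag{4}
$$
If $S=1$, there are such losses and such a point with
$$
\mathbf E[\text{Net-Reg}(y)]\ge c\min\left\{\frac T{\sqrt p},\ T\sqrt{\frac p{nM}}\right\}.\tag{5}
$$
The constant $c>0$ is absolute.

*Proof.* See Appendix B. ∎

**Remark 1.** The proof bounds the Fisher information of the broadcasts through conditional scores, as in [15]. The cube root behind (4) is the threshold found in [12]. Lemma 2 is a form of that lower bound for events of small probability, and we prove it directly. This form is needed because a trigger can choose its moment, and each particular moment is unlikely.

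**Corollary 1.** On $\mathbb X=\mathbb B^p$, bound (5) holds for Algorithm 1 of [1] with any parameter sequences for which it has budget $M$. In particular, fix $n$, $p$ and $\gamma\in[1/2,1)$. If the algorithm guarantees $\mathcal O(T^\gamma)$ expected static regret, then it makes $\Omega(T^{2-2\gamma})$ expected broadcasts on some instance.

*Proof.* For $f_{i,t}(x)=\langle a_{i,t},x\rangle$, the estimate in (1) equals $p\langle a_{i,t},u_{i,t}\rangle u_{i,t}$, whatever $x_{i,t}$ is. The broadcasts are therefore those of a one-state protocol on the complete graph that queries $0$ and $u_{i,t}$. Decisions at iteration $t$ depend only on earlier data. The decisions of an agent with zero losses depend only on the broadcasts and the seed. Appendix B uses no other property of the decisions. ∎

Thus the $\mathcal O(\sqrt T)$ guarantee of [1] is compatible with at most a constant-factor saving in worst-case communication. By (5), changing the trigger, the estimator or the messages does not help while unsent observations are discarded. Private memory does help.

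**Theorem 2.** Under Assumptions 1 and 2, for all $S\ge1$, all $M\in[T]$ and every feasible $y$, the protocol of Section III-A satisfies
$$
\mathbf E[\text{Net-Reg}(y)]\le C\Big(\sqrt T+\frac TM+\frac T{S\sqrt M}\Big)\ln^5T,\qquad
\mathbf E[\text{Net-CCV}]\le C\,\frac TM\ln^5T,\tag{6}
$$
where $C$ depends only on $n,p,B,R,F_1$ and $F_2$.

*Proof.* See Appendix C. ∎

**Remark 2.** The estimator (3) combines three classical ideas: modular encoding of a distributed sum [16], subtractive dither [17], and randomized telescoping [18]. Its variance is large when one query point is much better than the other, and step 3 then earns a gain that offsets the variance. A related cancellation is obtained in [19] from advance hints. The learner uses the information-theoretic method of [20]–[22], and Lemma 5 adapts the level-set argument of [20]. The phases are a discrete counterpart of the exponential constraint weighting in [10].

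**Corollary 2.** Fix $n\ge2$, $p$ and $B$. Consider all instances satisfying Assumptions 1 and 2 with $\mathbb X=\mathbb B^p$, $F_1=2$ and $F_2=1$.

(i) Let $1\le S\le T^{1/4}$. Let $M^*$ be the least budget at which an $S$-state protocol guarantees expected static regret at most $3C\sqrt T\ln^5T$. Then
$$
\Omega\Big(\frac T{S^2\ln^{36}T}\Big)\le M^*\le\Big\lceil\frac T{S^2}\Big\rceil .
$$
At the upper budget, the expected violation can also be kept at $\mathcal O(S^2\ln^5T)$.

(ii) For $S=1$ and every $M\in[T]$, the minimax expected static regret is $\tilde\Theta(T/\sqrt M)$.

*Proof.* For $M=\lceil T/S^2\rceil$, each of the three terms in (6) is at most $\sqrt T$. Conversely, for large $T$, the stated guarantee and (4) give $(T/(MS^2))^{1/6}=\mathcal O(\ln^6T)$. Part (ii) follows from (5) and (6). ∎

**Remark 3.** Allowing another power of $\ln T$ in the regret changes only the logarithmic factor in the lower bound. For $S>1$ and $M$ much smaller than $T/S^2$, bounds (4) and (6) differ, and we do not determine the minimax regret there.

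## IV. ILLUSTRATIVE EXAMPLE

This example explains the square in $T/S^2$ and is not used in the proofs. Take two agents, $\mathbb X=[-1,1]$, and
$$
f_{1,t}(x)=\tfrac14(\epsilon_t+b_t)x,\qquad f_{2,t}(x)=\tfrac14(\epsilon_t-b_t)x,
$$
where the $\epsilon_t$ are independent random signs and $b_t\in[-1,1]$ is arbitrary.

Over a block, each local sum can be of order $L$, so an ordinary counter needs order $L$ states. The network sum is typically only of order $\sqrt L$. Modular counters with about $\sqrt{L\ln T}$ states can record it, because the wrap-arounds caused by $b_t$ cancel. When the network sum is larger, the coarser levels in (3) correct for its wrap-around on average. So $S$ states support blocks of length nearly $S^2$.

For instance, $S=1$, $T^{1/8}$ and $T^{1/4}$ require about $T$, $T^{3/4}$ and $\sqrt T$ broadcasts, respectively, for $\tilde{\mathcal O}(\sqrt T)$ regret.

## V. CONCLUSIONS

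For fixed dimension and network size, and with a common seed, we determined up to logarithms the number of broadcasts needed for near-optimal static regret with $S\le T^{1/4}$ private states. We also showed that the algorithm in [1] cannot keep $\mathcal O(\sqrt T)$ regret with sublinear worst-case communication. It remains open whether the term $T/(S\sqrt M)$ is necessary at smaller budgets when $S>1$. An efficient protocol with polynomial dependence on the dimension would also be of interest.

## APPENDIX

### A. Useful Lemmas

Lemmas 1–3 are used for Theorem 1, and Lemmas 4–6 for Theorem 2.

Let $\xi$ have density proportional to $(1-\|\xi\|^2)_+^2$ on $\mathbb R^p$. For $\|\theta\|\le\varepsilon_0:=1/(4\sqrt p)$, let $\rho_\theta$ be the density of a vector $a$ that equals $\xi$ or $\xi/2-\theta$ with equal probability. Then $\|a\|\le1$ and $\mathbf Ea=-\theta/2$.

The shifted component is continuously differentiable in $\theta$ and is supported in $\frac34\mathbb B^p$, where the other component is bounded below. Hence the score $s(a)=\nabla_\theta\ln\rho_\theta(a)$ is bounded and has mean zero, and expectations may be differentiated in $\theta$. The unshifted component ensures that no two-point observation is unusually informative.

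**Lemma 1.** For all $x,x'\in\mathbb R^p$, almost surely,
$$\big\|\mathbf E[s(a)\mid\langle a,x\rangle,\langle a,x'\rangle]\big\|\le\Lambda:=128\sqrt p.$$

*Proof.* Take a subspace of dimension $k=\min\{2,p\}$ containing $x$ and $x'$. Let $z$ and $\vartheta$ be the projections of $a$ and $\theta$ onto it. By Jensen's inequality, it suffices to condition on $z$. The density of $z$ is a constant, independent of $\theta$, times
$$
(1-\|z\|^2)_+^q+2^k(1-4\varrho^2)_+^q,\qquad \varrho=\|z+\vartheta\|,\quad q=2+\tfrac{p-k}2\le2p.
$$
The conditional score is the $\theta$-gradient of the logarithm of this density. It vanishes for $\varrho\ge\frac12$. For $\varrho<\frac12$, we have
$$
1-\|z\|^2\ge1-2\varrho^2-\tfrac1{8p}\ge(1-2\varrho^2)\big(1-\tfrac1{4p}\big).
$$
Also $1-4\varrho^2\le(1-2\varrho^2)^2$ and $(1-\frac1{4p})^q\ge\frac12$. The norm of the conditional score is therefore at most
$$
\frac{32q\varrho(1-4\varrho^2)^{q-1}}{(1-\|z\|^2)^q}\le64q\varrho(1-2\varrho^2)^{q-2}\le256q\varrho e^{-2q\varrho^2}\le80\sqrt q\le\Lambda.\qquad∎
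$$

**Lemma 2.** Let $X_0,\dots,X_N$ be a time-varying Markov chain on $w$ states, with $X_0$ fixed. Let the rewards $r_t=r_t(X_{t-1},X_t)$ satisfy $|r_t|\le1$ and $\mathbf E[r_t\mid X_{t-1}]=0$. If $\pi=\Pr(X_N=v)>0$, then
$$
\mathbf E\Big[\sum_{t=1}^Nr_t\ \Big|\ X_N=v\Big]\le(4wN)^{1/3}\ln\frac2{\pi^2}.
$$

*Proof.* Put $H=(4wN)^{1/3}$. For each state $u$ reachable at time $t$, define
$$
a_t(u)=\Pr(X_N=v\mid X_t=u),\qquad b_t(u)=\mathbf E\Big[\mathbf 1\{X_N=v\}\sum_{t'>t}r_{t'}\ \Big|\ X_t=u\Big].
$$
To this pair $(a,b)$ attach the affine function $\ell_{t,u}(\lambda)=b+Ha\ln a-\lambda a$. It is identically zero if $a=0$. If $a>0$, its root is $\lambda_0=b/a+H\ln a$, and
$$
\int_{\mathbb R}e^{\lambda/H}[\ell_{t,u}(\lambda)]_+\,d\lambda=H^2ae^{\lambda_0/H}=H^2a^2e^{b/(aH)}.\tag{7}
$$
Let $\phi_t$ be the pointwise maximum of zero and all $\ell_{t',u}$ with $t'\ge t$. Put $\Phi_t=\int e^{\lambda/H}\phi_t(\lambda)\,d\lambda$, so that $\Phi_N=H^2$.

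Fix $t$ and $u$ with $a=a_{t-1}(u)>0$, and take expectations given $X_{t-1}=u$. Write $a'=a_t(X_t)$, $\ell'=\ell_{t,X_t}$ and $\delta=\mathbf E|a'-a|$. Then $\mathbf Ea'=a$ and
$$b_{t-1}(u)=\mathbf Eb_t(X_t)+\mathbf E[r_t(a'-a)]\le\mathbf Eb_t(X_t)+\delta.$$
Pinsker's inequality, applied to the density $a'/a$, gives $\mathbf E[a'\ln a']-a\ln a\ge\delta^2/(2a)$. Hence
$$
\ell_{t-1,u}\le\mathbf E\ell'+\delta-\frac{H\delta^2}{2a}\le\phi_t+\frac a{2H}.\tag{8}
$$

Suppose that $\ell_{t-1,u}(\lambda)>\phi_t(\lambda)$. Then $\lambda<\lambda_0$, where $\lambda_0$ is the root of $\ell_{t-1,u}$. By (8), we also have $\delta>0$ and $\ell'(\lambda)\le\phi_t(\lambda)<\mathbf E\ell'(\lambda)+\delta$. It follows that $\mathbf E|\ell'(\lambda)-\mathbf E\ell'(\lambda)|\le2\delta$.

The function $\ell'-\mathbf E\ell'$ has slope $a-a'$. So any two such points satisfy $|\lambda_1-\lambda_2|\,\delta\le4\delta$, and all such points lie in an interval of length $4$. By (7) and (8),
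$$
\int e^{\lambda/H}[\ell_{t-1,u}-\phi_t]_+\,d\lambda\le\frac{2ae^{\lambda_0/H}}H\le\frac{2\Phi_{t-1}}{H^3}.
$$
Summing over $u$ gives $\Phi_{t-1}\le\Phi_t+\Phi_{t-1}/(2N)$. Thus $\Phi_0\le(1-\frac1{2N})^{-N}H^2\le2H^2$. Applying (7) to the initial state gives $\pi^2e^{b_0(X_0)/(\pi H)}\le2$, which is the claim. ∎

The hard instance is as follows. The first $\lceil n/2\rceil$ agents have losses $\langle a_{i,t},x\rangle$, with independent $a_{i,t}\sim\rho_\theta$. The other agents have zero losses, and all constraint functions are zero. Let $\Pi$ consist of the seed and all broadcasts, with their senders and times. Define
$$
\Sigma_i=\sum_ts(a_{i,t}),\qquad\mathcal J(\theta)=\mathbf E\Big\|\mathbf E\Big[\sum_{i\le\lceil n/2\rceil}\Sigma_i\ \Big|\ \Pi\Big]\Big\|^2.
$$

**Lemma 3.** For every $S$-state protocol with budget $M$,
$$\mathcal J(\theta)\le C_1\Lambda^2nM^{1/3}(ST)^{2/3}\ln^2(2ST),$$
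where $C_1$ is absolute. If $S=1$, then $\mathcal J(\theta)\le2\Lambda^2nM$.

*Proof.* Each broadcast or silence is a function of the earlier transcript and the vectors of one agent. Conditioning on such a function preserves a product law across agents. Thus the $\Sigma_i$ are independent given $\Pi$. They are also independent and centered unconditionally, so the cross terms vanish:
$$\mathcal J(\theta)=\sum_i\mathbf E\|\mathbf E[\Sigma_i\mid\Pi]\|^2.$$

Fix $i$, and condition on the seed and on the vectors of all other agents. We split time into segments that end at stopping times, and attach a *record* to each segment. The records up to a segment will determine the broadcasts of agent $i$ so far and its state at the end of that segment. Together they determine $\Pi$. By Jensen's inequality, we may replace $\Pi$ by the records.

Later records depend on earlier vectors only through earlier records. Hence the conditional mean of $\Sigma_i$ is $\sum_kZ_k$, where $Z_k$ is the conditional mean of the score sum over segment $k$ given the first $k$ records. By optional stopping, the $Z_k$ are martingale differences, so their second moments add.

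*The case $S=1$.* Each iteration is a segment. Its record is the observation if the agent broadcasts, and the symbol "silent" otherwise. Let $\pi$ be the conditional probability of a broadcast. Lemma 1 gives $\|Z_k\|\le\Lambda$. Since $Z_k$ is centered, its value on silence also has norm at most $\Lambda\pi/(1-\pi)$. Its conditional second moment is therefore at most $2\Lambda^2\pi$. Summing over iterations and agents proves the bound.

*General $S$.* Put $N_0=\lceil T/M\rceil$. End a segment at each broadcast of agent $i$, at each multiple of $N_0$, and at $T$. Summed over agents, the expected number of segments is at most $2nM$. The record is $(t,v,o)$, where $t$ is the last iteration of the segment, $v$ is the state at the start of iteration $t$, and $o$ is the observation at $t$.

Condition on the earlier records. While agent $i$ stays silent, all messages that it receives are determined. Its state is then a Markov chain, to which we add one absorbing state for "has broadcast". For a unit vector $h$, assign to each transition the conditional mean of $\langle h,s\rangle/\Lambda$ given that transition. Transitions are determined by observations, so Lemma 1 shows that these rewards satisfy the hypotheses of Lemma 2.

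Let $\pi(t,v)$ be the probability that the record begins with $(t,v)$. The chain is at $v$ at the start of iteration $t$ with probability at least $\pi(t,v)$. Given this event, $o$ is independent of the earlier vectors. Apply Lemma 2, for every $h$, to the iterations before $t$, and apply Lemma 1 to iteration $t$. This gives
$$
\|Z_k\|\le\Lambda\Big(1+\big(4(S+1)N_0\big)^{1/3}\ln\frac2{\pi(t,v)^2}\Big).
$$
There are at most $SN_0$ pairs $(t,v)$. For every $y\ge0$, the realized pair therefore has $\pi(t,v)<e^{-y}/(SN_0)$ with probability at most $e^{-y}$. So the conditional second moment of $Z_k$ is at most an absolute constant times $\Lambda^2(SN_0)^{2/3}\ln^2(2SN_0)$. Sum over the segments and use $N_0\le\min\{T,2T/M\}$. ∎

We now turn to the protocol, assuming $L\le T$. In Lemmas 4–6 and Appendix C, implied constants may depend on the parameters listed in Theorem 2. For a block, let $F$ and $V$ be the averages of $f_t$ and $v_t$ over its iterations, and let $\Delta=F(x)-F(y)$. Then $\mathbf E\beta_x=V(x)$ and $\mathbf E\beta_y=V(y)$. The law of $O$ does not depend on $e$ or $\eta$.

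**Lemma 4.** With $G=18(J+1)$,
$$|W|\le G,\qquad|\mathbf EW-\Delta|\le15/T,\qquad\mathbf EW^2\le G^2(\Delta^2+1/N).$$

*Proof.* Rounding toward zero does not increase $|W|$, and it changes the mean by at most $1/T$. The case $N=1$ is then immediate. Let $N>1$ and $u=\frac1N\sum_{t\in\mathcal T}d_t$. Then $|u|\le1$, $\mathbf Eu=\Delta$ and $\mathbf Eu^2\le\Delta^2+1/N$.

For any real $a$ and uniform $\omega$, the error $\lfloor a+\omega\rfloor-\omega+\frac12-a$ is uniform on $(-\frac12,\frac12]$. Hence
$$Y\equiv u+P_j\zeta\pmod{P_j},$$
where $S\zeta$ is a sum of $nN$ such uniform variables, independent of each other and of $(u,j)$. Adding a uniform element of $\{\pm\frac12\}$ to one of them gives a uniform variable on $(-1,1]$. So $\zeta+\zeta'$ has the law of $2\zeta$. By Hoeffding's inequality and (2), each of $|\zeta|$ and $|\zeta'|$ exceeds $\frac18$ with probability at most $2e^{-S^2/(32nN)}\le2T^{-2}$.

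*Mean.* Let $\mu_j(u)=\mathbf E[\operatorname{rem}_j(u+2P_j\zeta)\mid u]$. Since $P_j=2P_{j+1}$ and $\operatorname{clip}(\zeta')$ is centered,
$$\mathbf E[W_j\mid u,j]=\mu_j(u)-\mathbf 1\{j<J\}\mu_{j+1}(u).$$
The average over $j$ telescopes, so $\mathbf E[(J+1)W_j\mid u]=\mu_0(u)$. Now $\operatorname{rem}_0(u+16\zeta)$ equals $u+16\operatorname{clip}(\zeta)$ when $|\zeta|\le\frac18$, and the two always differ by at most $7$. Thus $|\mu_0(u)-u|\le14T^{-2}$.

*Second moment.* We always have $|W_j|\le P_j\le8$. Suppose that $|\zeta|,|\zeta'|\le\frac18$. If $j<J$ and $|u|<P_j/8$, neither remainder in (3) wraps around, and
$$W_j=(u+P_j\zeta+P_j\zeta')-P_j\zeta'-(u+P_j\zeta)=0.$$
Otherwise $|W_j|\le P_j\le\max\{8|u|,1/T\}$. Therefore
$$\mathbf EW_j^2\le64\,\mathbf Eu^2+257T^{-2}\le18^2(\Delta^2+1/N).\qquad∎$$

**Lemma 5.** Let $h:\mathbb X\to[0,\infty)$ be convex and continuous with $h(y)=0$, and let $s>0$. There is a set $E_s\subseteq\{h\le s\}$ of at most $2(1+20p^2)^p$ points with the following property. If $\psi:\mathbb X\to\mathbb R$ is convex, $\psi(y)\le0$, and $\psi(z)\le-4s$ for some $z$, then $|\psi(x)-h(x)|\ge s/(4p)$ for some $x\in E_s$.

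*Proof.* The set $\mathbb K=\{h\le s\}$ is a convex body. By John's theorem, we may choose affine coordinates in which $\mathbb B^p\subseteq\mathbb K\subseteq p\mathbb B^p$. Put $\varrho=1/(10p)$ and $\kappa=1/(4p)$. Let $E_s$ be the union of a maximal $\varrho$-separated subset of $\mathbb K$ and one of $\partial\mathbb K$. Comparing volumes bounds its size. Comparing support functions shows that its convex hull contains $(1-\varrho)\mathbb B^p$.

Suppose that $|\psi-h|<\kappa s$ on $E_s$. Then $\psi\le(1+\kappa)s$ on $\frac12\mathbb B^p$.

If $\operatorname{dist}(z,\mathbb K)\le\frac14$, then $z/2\in\mathbb K$. Some $x\in E_s$ therefore equals $(z+a)/2$ with $\|a\|\le\frac12$. Convexity gives $\psi(x)\le-s$, while $h(x)\ge0$. This is a contradiction.

Otherwise, take $w\in[y,z]$ at distance $\frac14$ from $\mathbb K$. Then $\psi(w)\le0$ and $\|w\|\le5p/4$. Choose $t\in(0,1)$ with $tw\in\partial\mathbb K$. We have $t\ge1/\|w\|\ge2\kappa$ and $1-t\ge1/(4\|w\|)\ge2\varrho$. Hence some $x\in E_s\cap\partial\mathbb K$ equals $tw+(1-t)a$ with $\|a\|\le\frac12$. This point is interior to $\mathbb X$, so $h(x)=s$. But
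$$\psi(x)\le(1-2\kappa)(1+\kappa)s\le(1-\kappa)s,$$
which is again a contradiction. ∎

For a function $\phi$ and an action $A=(x,y,e)$, let $\phi[A]=\phi(y)$ if $e=0$ and $\phi[A]=(\phi(x)+\phi(y))/2$ if $e=1$. An *environment* is a block of functions satisfying Assumption 1(ii), together with a point $z\in\mathbb Y$ such that $V(z)\le1/T$. Define
$$
\operatorname{cost}(A)=\eta\big(F[A]-F(z)\big)-\tfrac14e\eta^2\Delta^2+\tfrac12V[A].
$$
Let $\mathcal Q$ be the finite set of distributions on $\mathbb Y$ whose entries are positive multiples of $1/(T|\mathbb Y|)$.

**Lemma 6.** There are $\Gamma=\mathcal O(\ln^3T)$ and a constant $C_2$ with the following property. For every $q\in\mathcal Q$ and $\eta\in(0,1]$, some distribution over pairs of an action $A$ and an update map $O\mapsto q^O\in\mathcal Q$ satisfies, in every environment,
$$
\mathbf E\Big[\operatorname{cost}(A)-\Gamma\ln\frac{q^O(z)}{q(z)}\Big]\le\frac{\eta^2}N+\frac{C_2\Gamma}T.\tag{9}
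$$

*Proof.* The learner has finitely many pure strategies, and the payoff is bounded. By the minimax theorem, it suffices to achieve (9) on average against each finitely supported prior on environments. Fix such a prior, and denote its random comparator by $Z$.

*The update.* Let $\mu^O$ be the posterior law of $Z$. Choose $q^O\in\mathcal Q$ with $q^O\ge(1-1/T)\mu^O$. This is possible because the integers $\lfloor(T-1)|\mathbb Y|\mu^O(z)\rfloor+1$ sum to at most $T|\mathbb Y|$. For any action, nonnegativity of relative entropy gives
$$
\mathbf E\ln\frac{q^O(Z)}{q(Z)}\ge I(Z;O)-\frac2T,\tag{10}
$$
where $I$ is mutual information.

*The candidate actions.* Put $\phi=\eta F+V$, and let $y$ minimize $\mathbf E\phi$ over $\mathbb X$. Define
$$
h(x)=\mathbf E[\phi(x)-\phi(y)],\qquad h_z(x)=\mathbf E[\phi(x)-\phi(y)\mid Z=z],\qquad\gamma_z=-h_z(z)\le2.
$$
Let $E$ be the union of the sets $E_s$ of Lemma 5 over $s=2^{-j}$, $0\le j\le\lceil\log_2T\rceil$. Its size is at most a number $\bar E=\mathcal O(\ln T)$ that does not depend on the prior.

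For $x\in E$, consider the actions $(x,y,e)$ with both points rounded to $\mathbb Y$. Let $I_x=I(Z;O)$ for these actions. Let
$$m(x)=\mathbf E[\eta^2\Delta^2+V(x)+V(y)],$$
evaluated at the rounded points. The definition of the cost gives
$$
\begin{aligned}
\mathbf E\operatorname{cost}(x,y,0)&\le\mathbf E\gamma_Z+\mathcal O(1/T),\\
\mathbf E\operatorname{cost}(x,y,1)&\le\mathbf E\gamma_Z+\tfrac12h(x)-\tfrac14m(x)+\mathcal O(1/T).
\end{aligned}\tag{11}
$$
Put $\chi=\max_{x\in E}[\frac14m(x)-\frac12h(x)]_+$. Then $m\le4\chi+2h$ on $E$.

*Information.* Let $U=\eta W+\beta_x-\beta_y$. By Lemma 4, we have $|U|\le2G$ and $\mathbf EU^2\le2G^2(m(x)+\eta^2/N)$. Moreover, $\mathbf EU$ and $\mathbf E[U\mid Z=z]$ are within $\mathcal O(1/T)$ of $h(x)$ and $h_z(x)$, respectively.

Let $\mathrm{KL}_{z,x}$ be the relative entropy of the law of $O$ given $Z=z$ with respect to its unconditional law. Its average over $z$ is $I_x$. Take $\lambda=1/(1024pG^2)$. The variational formula for relative entropy gives
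$$\pm\lambda\mathbf E[U\mid Z=z]\le\mathrm{KL}_{z,x}+\ln\mathbf E\exp(\pm\lambda U).$$
Since $\exp(a)\le1+a+a^2$ for $|a|\le1$, it follows that
$$
|h_z(x)-h(x)|\le\frac{\mathrm{KL}_{z,x}}\lambda+2\lambda G^2\Big(m(x)+\frac{\eta^2}N\Big)+\mathcal O(1/T).\tag{12}
$$

If $\gamma_z\ge4/T$, choose the dyadic $s$ with $4s\le\gamma_z<8s$. Lemma 5, applied to $\psi=h_z$, gives $x\in E$ with $|h_z(x)-h(x)|\ge\gamma_z/(32p)$ and $m(x)\le4\chi+\gamma_z/2$. Then (12) yields
$$
\gamma_z\le\frac{32p}\lambda\mathrm{KL}_{z,x}+\frac\chi4+\frac{\gamma_z}{32}+\frac{\eta^2}{16N}+\mathcal O(1/T).
$$
Absorb the term $\gamma_z/32$, bound $\mathrm{KL}_{z,x}$ by its sum over $E$, and average over $z$. The values $\gamma_z<4/T$ contribute only to the error term. We obtain
$$
\mathbf E\gamma_Z\le\frac{64p}\lambda\sum_{x\in E}I_x+\frac\chi2+\frac{\eta^2}N+\mathcal O(1/T).\tag{13}
$$

*The response.* With probability $\frac12$, use a uniform $x\in E$ and $e=0$. With the remaining probability, use a point attaining $\chi$ and $e=1$ if $\chi>0$, and use any point of $E$ and $e=0$ if $\chi=0$. By (11), the expected cost is at most $\mathbf E\gamma_Z-\chi/2+\mathcal O(1/T)$. The expected information is at least $\sum_xI_x/(2\bar E)$. Now (10) and (13) prove the claim with $\Gamma=128p\bar E/\lambda$. ∎

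### B. Proof of Theorem 1

Use the instance of Lemma 3 with $\theta\ne0$, and let $y=\theta/\|\theta\|$. Decisions at iteration $t$ are independent of the vectors drawn at $t$. So every agent $i$ satisfies
$$
\mathbf E[f_t(x_{i,t})-f_t(y)]=\frac{\lceil n/2\rceil}{2n}\|\theta\|\big(1-\langle y,\mathbf Ex_{i,t}\rangle\big)\ge0.
$$
At least $n/3$ agents have zero losses. Let $\bar x\in\mathbb B^p$ be their decision averaged over these agents and over time, and put $\psi(\theta)=\mathbf E\bar x$. Then
$$
\mathbf E[\text{Net-Reg}(y)]\ge\frac{T\|\theta\|}{12}\big(1-\langle y,\psi(\theta)\rangle\big).\tag{14}
$$

Let $\bar{\mathcal J}$ be the applicable bound from Lemma 3. The vector $\bar x$ is a function of $\Pi$. Differentiation and the Cauchy–Schwarz inequality give, for $\|\theta\|\le\varepsilon_0$,
$$
\operatorname{div}\psi(\theta)=\mathbf E\Big\langle\bar x,\ \mathbf E\Big[\sum_i\Sigma_i\ \Big|\ \Pi\Big]\Big\rangle\le\sqrt{\bar{\mathcal J}}.
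$$
Take $\varepsilon=\min\{\varepsilon_0,\ p/(2\sqrt{\bar{\mathcal J}})\}$. By the divergence theorem, the average of $\langle\theta/\varepsilon,\psi(\theta)\rangle$ over the sphere $\|\theta\|=\varepsilon$ equals $\varepsilon/p$ times the average of $\operatorname{div}\psi$ over the enclosed ball. It is therefore at most $\frac12$.

For some $\theta$ on this sphere, the right side of (14) is at least $T\varepsilon/24$. Some fixed realization of the losses has at least this expected regret. Substituting the two bounds of Lemma 3, with $\Lambda=128\sqrt p$, gives (4) and (5). ∎

### C. Proof of Theorem 2

If $L>T$, then $M<2D$ and (6) follows from boundedness. Assume $L\le T$. Let $z\in\mathbb Y$ be the rounding of the feasible comparator, so that $V(z)\le1/T$ in every block. All agents play the same point $x_t$.

**(i) One block.** For $e=1$, averaging over $\sigma$ and the coins gives
$$
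\mathbf E\Big[\frac1L\sum_tf_t(x_t)\Big]=F[A]-\frac\eta{2L^2}\sum_{t'+D\le t}d_{t'}d_t,
$$
where the sums run over the block. Since $|d_t|\le1$,
$$
\sum_{t'+D\le t}d_{t'}d_t\ge\frac{(L\Delta)^2-L}2-(D-1)L\ge\frac{L^2\Delta^2}2-DL.
$$
For both values of $e$, we therefore have
$$
\mathbf E\Big[\eta\Big(\frac1L\sum_tf_t(x_t)-F(z)\Big)+\frac12\beta[A]\ \Big|\ A\Big]\le\operatorname{cost}(A)+\frac{\eta^2D}L.\tag{15}
$$
The violation in the block is at most $n\sum_tv_t(x_t)\le2nL\,V[A]$, and $V[A]=\mathbf E[\beta[A]\mid A]$.

**(ii) One phase.** Fix one learner. Let $R_k$ be the sum of $\frac1L\sum_tf_t(x_t)-F(z)$ over the blocks of phase $k$, and let $U_k$ be the corresponding sum of $\beta[A]$. Put $\pi_0=1$ and $\pi_{k_*+1}=0$. For $1\le k\le k_*$, let $\pi_k$ be the probability that phase $k-1$ reaches its threshold.

The phase of a block is determined before the block starts. We may thus sum (9) and (15) over the blocks of phase $k$. The logarithms telescope to at most $\ln|\mathbb Y|$, and $K\eta_k^2\le N\le L$. Hence
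$$
\mathbf E\big[\eta_kR_k+\tfrac12U_k\big]\le\pi_kQ,\qquad Q:=\Gamma\ln|\mathbb Y|+C_2\Gamma+D+1.\tag{16}
$$

**(iii) Regret.** The stopping rule gives $\mathbf EU_k\ge4Q\pi_{k+1}$. By (16),
$$
\sum_k\mathbf ER_k\le\frac Q{\eta_0}\sum_{k=0}^{k_*}\big(2^k\pi_k-2^{k+1}\pi_{k+1}\big)=\frac Q{\eta_0}.
$$
Adding the two learners, the leftover iterations and the rounding of the comparator, we get
$$
\mathbf E[\text{Net-Reg}]\le\frac{2LQ}{\eta_0}+L+1=\mathcal O\Big(Q\big(L+\sqrt{LT/N}\big)\Big).
$$
By (2), $L=\mathcal O(T/M)$ and $N=\Omega(\min\{L,S^2/\ln T\})$. Since $Q=\mathcal O(\ln^4T)$, the first bound in (6) follows.

**(iv) Constraint violation.** For $k<k_*$, the stopping rule gives $U_k\le4Q+1$. In the last phase, $\eta_{k_*}R_{k_*}\ge-K/T\ge-1$, so (16) gives $\mathbf EU_{k_*}\le2(Q+1)$. Thus $\sum_k\mathbf EU_k=\mathcal O(Q\ln T)$. The leftover iterations contribute at most $nL$. By part (i),
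$$
\mathbf E[\text{Net-CCV}]=\mathcal O(LQ\ln T)=\mathcal O\big((T/M)\ln^5T\big).\qquad∎
$$
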